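\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Metastates of the Edwards-Anderson Model:\\ The Law of the Weights and Applications to Overlap Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nearest-neighbor Edwards-Anderson model on $\Z^d$, $d\geq 2$, at positive temperature and zero field, with iid couplings that have an everywhere positive density. Nothing is added to the Hamiltonian. We prove that in every translation-covariant metastate the weights of the pure states obey an exact stick-breaking law. Each pure state carries an exponent in $[0,1]$, and given the couplings, the states and their exponents, the weights are built from independent Beta variables. If the pure states of a Gibbs state share one exponent, it follows that the Gibbs state is pure up to spin flip, or has no pure component of positive weight, or is a Poisson-Dirichlet mixture of conditionally iid pure states, as in Parisi theory. If no invariant observable separates the pure states of a Gibbs state, the same trichotomy holds for the Random Overlap Structure of the edge overlap. That structure is then a Ruelle Probability Cascade whenever the overlap takes at most three values. We do not decide whether mixed Gibbs states actually occur.
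\end{abstract}

\section{Introduction}
This paper is about the weights of the pure states in a finite-dimensional spin glass. Let $\edges$ be the set of nearest-neighbor edges of $\Z^d$. The Edwards-Anderson (EA) model has formal Gibbs weights $\exp \beta H(\sigma)$, where
$$
H(\sigma)=\sum_{\{y,z\}\in\edges}J_{yz}\,\sigma_y\sigma_z\ ,\qquad \sigma\in\{-1,+1\}^{\Z^d}\ ,
$$
and the couplings $J_{yz}$ are iid. Its infinite-volume equilibrium is described by a {\it metastate}, which is a law on Gibbs states given the couplings \cite{AW,NS97}. It is not known whether a Gibbs state drawn from a metastate can be a non-trivial mixture
$$
\Gamma=\sum_j w_j\,\alpha_j
$$
of pure states, counted up to spin flip. Parisi theory predicts that it can, and it also predicts the law of the mixture: the weights $(w_j)$ should be Poisson-Dirichlet and independent of the states $(\alpha_j)$ \cite{MPV,ruelle}.

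The rigorous derivations of this law go through stochastic stability \cite{AC,argaiz} or the Ghirlanda-Guerra identities \cite{GG,panchenko_book}. They use a whole family of Gaussian fields, typically one for each power of the overlap. The Gaussian EA model provides a single field, whose covariance is the edge overlap. Arguin and Chatterjee \cite{ArgCha} developed the theory of Random Overlap Structures (ROSt's) at this level of generality. They showed that stability under one field forces the sampling measure to sit on a single vector or to have infinite-dimensional support. They also observed that one field does not force the Parisi structure, since a product of two independent Poisson-Dirichlet systems is stable. The weights of this product are not even Poisson-Dirichlet (see Section \ref{section: rost}). The question left by their work is whether the lattice can take the place of the missing fields.

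Our main result, Theorem \ref{thm: main}, says that for the weights it can. In any translation-covariant metastate, at any positive temperature and for any coupling law with a positive density, the weights follow an explicit stick-breaking law. Its only parameters are exponents attached to the pure states. When the exponents agree, this is the Poisson-Dirichlet law (Corollary \ref{cor: PD}). We do not prove that they must agree. They do agree under a form of single-replica equivalence, which also gives the corresponding statement for the ROSt (Theorem \ref{thm: rost}).

The closest earlier result is due to Read \cite{read}. He obtains Poisson-Dirichlet weights for countable decompositions, and ultrametricity for finite-valued overlaps, in indecomposable metastates of short-range {\it mixed $p$-spin} models. There the multi-spin interactions supply the additional fields. Extra interactions are also used in \cite{CMS} to obtain ultrametricity in finite dimensions. For the nearest-neighbor model itself, Arguin and Damron \cite{AD} proved that the ROSt of the metastate is stochastically stable. Newman and Stein \cite{NS09} excluded finite non-trivial mixtures under a hypothesis on self-overlaps; see the account in \cite{read}. A recent work \cite{highd} studies the local overlaps in the limit of large dimension. Here the dimension is fixed and the model is unperturbed.

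The proof has three steps. First, changing one coupling gives an identity of Ghirlanda-Guerra type that is linear in a single edge variable. Second, we show that the conditional law of a second replica, given a suitable $\sigma$-field of the first, is the barycenter of a random state that transforms like a metastate. The correlation of an edge in this random state is a M\"obius function of the hyperbolic tangent of the change in its coupling. Hence an identity for its {\it mean} becomes an identity for its whole {\it law}. Third, the atom of this law at the correlation of the first replica's pure state counts exactly the replicas in that pure state. The reason is that the partition function of a box is an irreducible polynomial in the edge weights. This is where the lattice enters, and it is the step that fails for a product of two systems.

The precise statements are given in the rest of this section. The three steps are carried out in Sections \ref{section: couplings}, \ref{section: barycenter} and \ref{section: weights}. Section \ref{section: rost} treats the edge overlap and ends with two examples.

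\subsection{Metastates and the Weights of Pure States}
Throughout, $d\geq 2$ and $0<\beta<\infty$, and the couplings have a density $p$ that is strictly positive on $\R$. Gaussian couplings of any mean and variance are allowed. We absorb $\beta$ into $J$.

We identify a configuration with its global flip and write $\Sigma$ for the resulting compact space. Its coordinates are the edge variables $\sigma_a=\sigma_y\sigma_z$, $a=\{y,z\}\in\edges$. A {\it local function} depends on finitely many of them. A {\it state} is an element of the compact space $\M$ of probability measures on $\Sigma$. A {\it Gibbs state} is the image on $\Sigma$ of a DLR measure, and a {\it pure state} is the image of an extremal one. Thus a flip-related pair counts as one pure state.

We use the extremal decomposition in the following form \cite[Chapter 7]{georgii}. There is a Borel map $(J,\sigma)\mapsto\alpha(\sigma)=\alpha(J,\sigma)\in\M$, given by the limit of the finite-volume Gibbs measures with boundary condition $\sigma$. Under every Gibbs state $\Gamma$ for $J$, the state $\alpha(\sigma)$ is almost surely pure, and it is the conditional law of $\sigma$ given $\alpha(\sigma)$. The {\it weight} of the pure state of $\sigma$ is
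$$
w(\sigma)=\Gamma\{\sigma':\alpha(\sigma')=\alpha(\sigma)\}\ .
$$

For a finitely supported $h\in\R^{\edges}$ and $\lambda\in\M$, put
$$
F_h(\sigma)=\exp\sum_a h_a\sigma_a\ ,\qquad \lambda^h(d\sigma)=\frac{F_h(\sigma)\,\lambda(d\sigma)}{\lambda(F_h)}\ .
$$
Translations act by $(T_z\sigma)_a=\sigma_{a+z}$, and similarly on couplings and states.

\begin{df}
A (translation-covariant) metastate is a probability kernel $J\mapsto\kappa_J$ on $\M$ such that, for every $z\in\Z^d$ and every finitely supported $h$, the following hold for almost all $J$:
\begin{enumerate}
\item $\kappa_J$ is carried by the Gibbs states for $J$;
\item $\kappa_{T_zJ}$ is the image of $\kappa_J$ under $T_z$;
\item $\kappa_{J+h}$ is the image of $\kappa_J$ under $\Gamma\mapsto\Gamma^h$.
\end{enumerate}
\end{df}
This is the usual definition, and periodic boundary conditions produce such a metastate along a subsequence of volumes; see \cite{AW,NS97} and the review \cite{NRS_review}.

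Fix a metastate. Under $\prob$, we draw $J$, then $\Gamma$ from $\kappa_J$, and then iid {\it replicas} $\sigma^1,\sigma^2,\dots$ from $\Gamma$. Let $\Omega_n$ be the space of the variables $(J,\Gamma,\sigma^1,\dots,\sigma^n)$. The translations preserve $\prob$. The {\it local changes}
$$
g_h(J,\Gamma,\sigma^1,\dots,\sigma^n)=(J+h,\Gamma^h,\sigma^1,\dots,\sigma^n)
$$
preserve its null sets. We write $\T_n$ for the $\sigma$-field of events of $\Omega_n$ that are invariant, up to null sets, under all translations and all local changes. For example, overlaps are $\T_2$-measurable, whereas weights are in general altered by local changes. The {\it exponent} of a replica is
\begin{equation}\label{eqn: exponent}
x(\sigma^1)=1-\E\big[w(\sigma^1)\mid\T_1\big]\ .
\end{equation}
Like $w$, it is also a function of $(J,\Gamma)$. It equals $0$ exactly when $\Gamma$ is pure, and $1$ exactly when $w(\sigma^1)=0$. We will see that replicas in the same pure state have the same exponent.

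\begin{thm}\label{thm: main}
The following hold in every metastate.
\begin{enumerate}
\item Let $n\geq1$ and let $N$ be the number of $l\leq n$ with $\alpha(\sigma^l)=\alpha(\sigma^1)$. Then
$$
\prob\big(\alpha(\sigma^{n+1})=\alpha(\sigma^1)\ \big|\ \T_n,J,\sigma^1,\dots,\sigma^n\big)=\frac{N-x(\sigma^1)}{n}\ .
$$
\item On the event that $\Gamma$ is not pure, the replicas visit infinitely many pure states. List them in order of appearance as $\alpha_1,\alpha_2,\dots$, with exponents $x_j$ and weights $w_j$. Conditionally on $\T_0$, $J$ and $(\alpha_j,x_j)_{j\geq1}$, the sequence $(w_j)$ has the law of
\begin{equation}\label{eqn: stick}
\Big(V_j\prod_{i<j}(1-V_i)\Big)_{j\geq1}\ ,\qquad V_j\sim\mathrm{Beta}(1-x_j,\ x_1+\dots+x_j)\ \text{ independent.}
\end{equation}
Here $\mathrm{Beta}(0,b)$ is the point mass at $0$.
\end{enumerate}
\end{thm}

One consequence is the theorem of \cite{NS09}, with no hypothesis on self-overlaps.

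\begin{cor}\label{cor: number}
Almost surely, either $\Gamma$ is pure or the number of its pure states of positive weight is zero or infinite.
\end{cor}

For $0<x<1$, the Poisson-Dirichlet law $PD(x)$ is the law of the ranked and normalized points of a Poisson process on $(0,\infty)$ with intensity $xu^{-1-x}du$. It is also the law of the ranked terms of \eqref{eqn: stick} when all $x_j$ equal $x$, and in that case these terms sum to one \cite{PY}.

\begin{cor}\label{cor: PD}
Suppose that $x(\sigma^1)=x(\sigma^2)$ almost surely, and call the common value $x$. Then $\Gamma$ is pure on $\{x=0\}$ and has no pure state of positive weight on $\{x=1\}$. On $\{0<x<1\}$ there is an atomless probability measure $\nu_\Gamma$ on pure states, determined by $(J,\Gamma)$, with the following properties.
\begin{enumerate}
\item $\Gamma=\sum_j \bar w_j\bar\alpha_j$ where, given $(x,J,\nu_\Gamma)$, the sequence $(\bar w_j)$ is $PD(x)$ and the $\bar\alpha_j$ are iid with law $\nu_\Gamma$, independent of $(\bar w_j)$.
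\item For each finitely supported $h$, almost surely, for all $f\in C(\M)$,
$$
\nu_{\Gamma^h}(f)=\frac{\int f(\alpha^h)\,\alpha(F_h)^x\,\nu_\Gamma(d\alpha)}{\int \alpha(F_h)^x\,\nu_\Gamma(d\alpha)}\ .
$$
\end{enumerate}
\end{cor}
The last formula is the reweighting rule of the cavity method of M\'ezard and Parisi \cite{MP}, with $x$ as the Parisi parameter.

\subsection{Application to the Edge Overlap}
Let $\Lambda_L=[-L,L]^d\cap\Z^d$, and let $\edges_L$ be the set of edges that leave a site of $\Lambda_L$ in a positive coordinate direction. By the ergodic theorem, the edge overlaps
$$
R_{kl}=R(\sigma^k,\sigma^l)=\lim_{L\to\infty}\frac{1}{|\edges_L|}\sum_{a\in\edges_L}\sigma^k_a\sigma^l_a
$$
exist almost surely. They form a ROSt, that is, a weakly exchangeable random covariance matrix with unit diagonal. This is the ROSt of the metastate considered in \cite{AD}. It is computed in infinite volume, and we make no claim about overlaps taken over an entire finite box. Its {\it sampling measure} $\mu$ is a random probability measure on the unit ball of a Hilbert space, such that $(R_{kl})_{k\neq l}$ is the Gram matrix of iid vectors drawn from $\mu$. Let $q_*$ be the essential supremum of $R$ under $\Gamma^{\otimes2}$.

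\begin{df}
A metastate has one species if $\T_1=\T_0$ up to null sets. In other words, every observable of $(J,\Gamma,\sigma^1)$ that is invariant under translations and local changes is $\Gamma$-almost surely constant in $\sigma^1$.
\end{df}
This is a form of single-replica equivalence, which Newman, Read and Stein \cite{NRS} proved for a broad class of short-range models with multi-spin interactions. For the nearest-neighbor model we keep it as a hypothesis. It implies the hypothesis of Corollary \ref{cor: PD}.

\begin{thm}\label{thm: rost}
Suppose that the metastate has one species, and let $y=\prob(R_{12}<q_*\mid\T_0)$. Then $\mu$ is almost surely carried by the sphere of radius $\sqrt{q_*}$, and the following hold.
\begin{enumerate}
\item The measure $\mu$ is a point mass on $\{y=0\}$ and is atomless on $\{y=1\}$. On $\{0<y<1\}$ it is purely atomic. There, given $\T_0$, its ranked weights are $PD(y)$ and are independent of the Gram matrix of its atoms.
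\item If the conditional law of $R_{12}$ given $\T_0$ is carried by at most three points, then, given $\T_0$, the ROSt is a Ruelle Probability Cascade. In particular it is ultrametric.
\end{enumerate}
\end{thm}
Thus, in a metastate with one species, one-step and two-step replica symmetry breaking can only take the form predicted by Parisi. Ultrametricity for an overlap with more values is not proved here.

\section{Changes of the Couplings}
\label{section: couplings}
By the third property of a metastate, for every non-negative or integrable $f$ on $\Omega_n$,
\begin{equation}\label{eqn: RN}
\E f=\E\big[(f\circ g_h)\,D_h\big]\ ,\qquad
D_h=\prod_a\frac{p(J_a+h_a)}{p(J_a)}\ \prod_{l\leq n}\frac{F_h(\sigma^l)}{\Gamma(F_h)}\ .
\end{equation}
Equivalently, $\E[f\circ g_h]=\E[fD_{-h}]$. The maps $g_h$ commute, since $g_h\circ g_{h'}=g_{h+h'}$. All $\sigma$-fields below are completed.

\subsection{Insensitive Functions}
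A change of one distant coupling has little effect on a pure state. It can have a large effect on a mixed state, because it alters the weights. We begin by isolating the functions that do not feel such changes.

Let $\xi=s\delta_a$, where $a$ is uniform in $\edges_L$, $s$ is uniform in $[-1,1]$, and $a$ and $s$ are independent of each other and of everything else. We write $\Ex$ for the expectation over $\xi$, or over iid copies of it. For a bounded function $f$ on $\Omega_n$, set
$$
\Delta_L(f)=\Ex\,\E\,|f\circ g_\xi-f|\ ,\qquad \Delta(f)=\limsup_{L\to\infty}\Delta_L(f)\ .
$$
These are seminorms. We call $f$ {\it insensitive} if $\Delta(f)=0$.

Let $\rho(t)=\frac{1}{2p(t)}\int_{-1}^1p(t-s)\,ds$, so that $\E\rho(J_a)=1$. The average of $D_{-s\delta_a}$ over $s$ is at most $e^{2n}\rho(J_a)$. Hence, for every $M>0$,
\begin{equation}\label{eqn: continuity}
\sup_L\Delta_L(f)\leq(1+e^{2n}M)\,\E|f|+e^{2n}\|f\|_\infty\,\E\big[\rho(J_a);\ \rho(J_a)>M\big]\ .
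\end{equation}
In particular, $\Delta_L$ is continuous under bounded convergence in probability, uniformly in $L$.

\begin{lem}\label{lem: insensitive}
There is a $\sigma$-field $\F_n$ on $\Omega_n$ whose bounded measurable functions are exactly the insensitive ones. It has the following properties.
\begin{enumerate}
\item $\F_n$ is preserved by translations, local changes and permutations of the replicas. It contains $\T_n$ and, for $n\geq 1$, $\F_{n-1}$. The variables $J,\sigma^1,\dots,\sigma^n$ are $\F_n$-measurable.
\item Every translation-invariant $\F_n$-measurable function is $\T_n$-measurable. Consequently, for any bounded translation-invariant function $f$ of any number of replicas,
\begin{equation}\label{eqn: conditioning}
\E[f\mid\F_n]=\E[f\mid\T_n]\ .
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
The insensitive functions form an algebra that contains the constants. By \eqref{eqn: continuity}, it is closed under bounded almost sure convergence. The monotone class theorem gives $\F_n$.

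Bounded functions of finitely many couplings and edge variables are insensitive. So are bounded $\T_n$-measurable functions, and insensitive functions of fewer replicas. Permuting the replicas does not change $\Delta$. Neither does a translation, because the law of $\xi$ and its translate are at total variation distance $O(1/L)$. Finally,
$$
\Delta_L(f\circ g_h)=\Ex\,\E\big[|f\circ g_\xi-f|\,D_{-h}\big]\leq M\Delta_L(f)+2\|f\|_\infty\E[D_{-h};D_{-h}>M]\ ,
$$
so $f\circ g_h$ is insensitive when $f$ is. This proves the first claim.

Let $f$ be insensitive and translation invariant. The quantity $\E|f\circ g_{s\delta_a}-f|$ depends only on $s$ and on the direction of $a$. It must therefore vanish for every $a$ and almost every $s\in[-1,1]$. For fixed $a$, the values of $s$ where it vanishes form a subgroup of $\R$, which must then be all of $\R$. Hence $f$ is invariant under every $g_h$. For \eqref{eqn: conditioning}, note that the left-hand side is translation invariant because $\F_n$ is preserved by translations.
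\end{proof}

\subsection{A Linear Identity}
The next lemma is a version of the Ghirlanda-Guerra identity in which the edge variable may be tested against any insensitive function of the first replica. The idea of deriving such identities from stability and an ergodic theorem goes back to Arguin \cite{arguin_GG}.

\begin{lem}\label{lem: linear}
Let $\Phi$ be bounded and $\T_n$-measurable, with $\E[\Phi\mid\T_1]=0$. For every edge $e$ and every bounded $\F_1$-measurable $\chi$,
$$
\E\Big[\Phi\,\chi\,\Big(\sum_{l=2}^n\sigma^l_e-n\,\sigma^{n+1}_e\Big)\Big]=0\ .
$$
\end{lem}
\begin{proof}
By \eqref{eqn: conditioning}, $\E[\Phi\psi]=0$ for every integrable $\F_1$-measurable $\psi$. Take $h=s\delta_e$ and $\psi=(\chi\circ g_{-h})\,p(J_e-s)/p(J_e)$. Since $\Phi\circ g_h=\Phi$, formula \eqref{eqn: RN} gives
$$
0=\E[\Phi\psi]=\E\bigg[\Phi\,\chi\,\frac{\exp\big(s\sum_{l\leq n}\sigma_e^l\big)}{\Gamma(e^{s\sigma_e})^n}\bigg]\ .
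$$
Differentiate at $s=0$ and replace $\Gamma(\sigma_e)$ by $\sigma_e^{n+1}$. The term $l=1$ vanishes by itself, because $\chi\sigma_e^1$ is $\F_1$-measurable.
\end{proof}

\section{The Second Replica as a Barycenter}
\label{section: barycenter}
In this section, a {\it kernel} is a measurable map $K$ from $\Omega_1$ to the finite positive measures on $\M$, with bounded total mass. We write $K(f)=\int f(\lambda)K(d\lambda)$ for $f\in C(\M)$. A kernel is {\it insensitive} if every $K(f)$ is. It is {\it covariant} if, for every $h$ and $f$,
$$
K(f)\circ g_h=\int f(\lambda^h)\,K(d\lambda)\quad\text{a.s.}
$$
We say that $K_j\to K$ if $\E[\chi K_j(f)]\to\E[\chi K(f)]$ for all integrable $\chi$ and all $f\in C(\M)$. Since $L^1(\Omega_1)$ and $C(\M)$ are separable, a sequence of kernels with uniformly bounded mass has a convergent subsequence. Covariance passes to the limit by \eqref{eqn: RN}. Insensitivity passes to the limit because it means $\F_1$-measurability.

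\begin{thm}\label{thm: barycenter}
Let $\phi\geq0$ be bounded and $\T_2$-measurable. There is a covariant insensitive kernel $K$ such that, for every local function $G$,
\begin{equation}\label{eqn: barycenter}
\int\lambda(G)\,K(d\lambda)=\E\big[\phi\,G(\sigma^2)\mid\F_1\big]\quad\text{a.s.}
\end{equation}
\end{thm}

The construction starts from $\Gamma$ restricted to an invariant event. A restriction of this kind, by the overlap with a reference state, was used by Newman and Stein \cite{NS23}. The restricted state is covariant but need not be insensitive. We make it insensitive by applying many distant random changes, which erase the memory of the weights.

For a bounded $\F_1$-measurable $\chi$ and a local $G$, define
$$
k_r=\frac{1}{|\Lambda_r|}\sum_{z\in\Lambda_r}\big(\chi\,G(\sigma^2)\big)\circ T_z\ ,\qquad k_{\chi,G}=\lim_{r\to\infty}k_r\ .
$$
The limit exists almost surely by the ergodic theorem, and it is $\T_2$-measurable by Lemma \ref{lem: insensitive}.

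\begin{lem}\label{lem: cell}
Let $C\in\T_2$ and $A=\{\prob(C\mid J,\Gamma,\sigma^1)>0\}$. Then $A\in\T_1$, and there is a covariant insensitive kernel $K_C$ of mass $\one_A$ with the following property. If $b\leq k_{\chi,G}\leq b'$ almost surely on $C$, and if $c\geq0$ is bounded, $\T_1$-measurable and zero outside $A$, then
\begin{equation}\label{eqn: cell}
b\,\E c\ \leq\ \E\Big[c\,\chi\int\lambda(G)\,K_C(d\lambda)\Big]\ \leq\ b'\,\E c\ .
\end{equation}
\end{lem}
\begin{proof}
The event $A$ is invariant because $\Gamma^h$ and $\Gamma$ are equivalent. On $A$, let $\gamma$ be the state obtained by conditioning $\sigma^2\sim\Gamma$ on $C$, with $(J,\Gamma,\sigma^1)$ fixed. Since $C$ is invariant, $\gamma\circ g_h=\gamma^h$ and $\gamma\circ T_z=T_z\gamma$ almost surely.

Let $\xi_1,\xi_2,\dots$ be iid copies of $\xi$ at scale $L$, and let $\eta_N=\xi_1+\dots+\xi_N$. Define the kernel
$$
K_{N,L}(f)=\one_A\,\Ex f(\gamma^{\eta_N})\ .
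$$
It is covariant, because tilts commute.

{\it Step 1: the limit $L\to\infty$.} We claim that $K_{N,L}(f)$ converges almost surely. By the Stone-Weierstrass theorem we may take $f(\lambda)=\prod_{i\leq m}\lambda(G_i)$ with local $G_i$. Then
$$
f(\gamma^{\eta_N})=\gamma(F_{\eta_N})^{-m}\prod_{i\leq m}\gamma(G_iF_{\eta_N})\ ,\qquad e^{-N}\leq\gamma(F_{\eta_N})\leq e^N\ .
$$
Approximate $t^{-m}$ uniformly on $[e^{-N},e^N]$ by polynomials. It then suffices to treat integrals, over $(\tau^1,\dots,\tau^{m'})\sim\gamma^{\otimes m'}$, of a fixed bounded function times
$$
\Ex\prod_{j\leq m'}F_{\eta_N}(\tau^j)=\bigg(\frac{1}{|\edges_L|}\sum_{a\in\edges_L}\frac12\int_{-1}^1\exp\Big(s\sum_{j\leq m'}\tau^j_a\Big)\,ds\bigg)^N\ .
$$
By the ergodic theorem on $\Omega_{m'}$, this converges $\Gamma^{\otimes m'}$-almost everywhere for almost all $(J,\Gamma)$. Since $\gamma\ll\Gamma$, the claim follows by bounded convergence. The limit defines a covariant kernel $K_N$.

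{\it Step 2: averaging over $N$.} Fix a point of $A$. The variable $Y=f(\gamma^{\eta_{N+1}})$ is a symmetric function of $N+1$ iid variables. The variables $\Ex[Y\mid\xi_i]-\Ex Y$ are the orthogonal projections of $Y$ on $N+1$ mutually orthogonal subspaces. By Bessel's inequality and symmetry, each has second moment at most $\|f\|_\infty^2/(N+1)$. By covariance, this gives
$$
\Ex\,\E\,\big|K_{N,L}(f)\circ g_\xi-K_{N+1,L}(f)\big|\leq\frac{\|f\|_\infty}{\sqrt{N+1}}\ .
$$
Averaging over $0\leq N<M$ and telescoping, we get
$$
\Delta_L\Big(\frac1M\sum_{N<M}K_{N,L}(f)\Big)\leq\frac{2\|f\|_\infty}{\sqrt M}+\frac{2\|f\|_\infty}{M}\ .
$$
Put $\bar K_M=\frac1M\sum_{N<M}K_N$. Step 1 and the uniform continuity \eqref{eqn: continuity} give
$$
\Delta(\bar K_M(f))\leq 4\|f\|_\infty/\sqrt M\ .
$$
Let $K_C$ be a limit point of $(\bar K_M)$ as $M\to\infty$. It is covariant and has mass $\one_A$. By Mazur's lemma, for every $M_0$, the function $K_C(f)$ is an $L^2$ limit of convex combinations of the $\bar K_M(f)$ with $M\geq M_0$. Using \eqref{eqn: continuity} again, we get $\Delta(K_C(f))\leq4\|f\|_\infty/\sqrt{M_0}$. Hence $K_C$ is insensitive.

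{\it Step 3: the barycenter.} It suffices to prove \eqref{eqn: cell} for each $K_N$. Define finite measures on $\Omega_2$ by
$$
Q=c(\omega)\,\prob(d\omega)\,\gamma(d\sigma^2)\ ,\qquad Q_L=\Ex\bigg[\frac{F_{\eta_N}(\sigma^2)}{\gamma(F_{\eta_N})}\bigg]\,Q\ ,
$$
where $\omega\in\Omega_1$. The middle term of \eqref{eqn: cell} for $K_{N,L}$ equals $Q_L(\chi G(\sigma^2))$. Both measures have mass $\E c$, are carried by $C$ and are absolutely continuous with respect to $\prob$. Moreover $Q_L\leq e^{2N}Q$.

The measure $Q$ is translation invariant, and the law of $\eta_N$ is within $O(1/L)$ of any fixed translate in total variation. Hence $Q_L$ is also within $O(1/L)$ of any fixed translate. For each $r$, therefore,
$$
\limsup_{L\to\infty}\big|Q_L(\chi G(\sigma^2))-Q_L(k_{\chi,G})\big|\leq e^{2N}\,Q\big(|k_r-k_{\chi,G}|\big)\ .
$$
The right-hand side tends to zero as $r\to\infty$, and $Q_L(k_{\chi,G})$ lies between $b\,\E c$ and $b'\,\E c$. This proves \eqref{eqn: cell}.
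\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: barycenter}]
Fix $\epsilon>0$ and finitely many pairs $(\chi_j,G_j)$. Partition $\Omega_2$ into finitely many events $C\in\T_2$, on each of which every $k_{\chi_j,G_j}$ stays in an interval of length $\epsilon$. The function $c_C=\E[\phi\one_C\mid\T_1]$ vanishes outside the event $A$ associated with $C$ in Lemma \ref{lem: cell}. Put
$$
K=\sum_C c_C\,K_C\ .
$$
This kernel is covariant and insensitive, and its mass is at most $\|\phi\|_\infty$. By translation invariance,
$$
\E[\phi\,\chi_j\,G_j(\sigma^2)]=\sum_C\E[\phi\,\one_C\,k_{\chi_j,G_j}]\ .
$$
Since $\E c_C=\E[\phi\one_C]$, comparison with \eqref{eqn: cell} gives
$$
\Big|\E\Big[\chi_j\int\lambda(G_j)K(d\lambda)\Big]-\E[\phi\,\chi_j\,G_j(\sigma^2)]\Big|\leq\epsilon\,\E\phi\ .
$$
Now let $\epsilon\to0$, while the pairs exhaust the product of a countable dense family of bounded functions in $L^1(\F_1)$ with the monomials in the edge variables. Any limit point of the kernels satisfies \eqref{eqn: barycenter}.
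\end{proof}

\section{The Law of the Weights}
\label{section: weights}
\subsection{One Edge Identifies a State}
Let $B$ be the set of edges with both ends in a box $\Lambda_r$, $r\geq1$. We write $\lambda|_B$ for the law of $(\sigma_a)_{a\in B}$ under a state $\lambda$. The factorization argument below is familiar from the generating polynomials of connected matroids \cite{COSW}.

\begin{lem}\label{lem: irreducible}
Let $S$ be a Gibbs state for some couplings, let $\lambda\in\M$, and let $e\in B$. If $\lambda|_B\neq S|_B$, then $\lambda^h(\sigma_e)\neq S^h(\sigma_e)$ for Lebesgue-almost every $h\in\R^B$.
\end{lem}
\begin{proof}
Consider the polynomial
$$
Z_\lambda(t)=\lambda\Big(\prod_{a\in B}t_a^{(1-\sigma_a)/2}\Big)=\sum_{X\subset B}\lambda\big(\{a\in B:\sigma_a=-1\}=X\big)\prod_{a\in X}t_a\ .
$$
It has degree at most one in each variable. A Gibbs state charges every spin configuration in the box. So the monomials of $Z_S$ correspond exactly to the {\it cuts} $X$, that is, the sets of edges between a subset of $\Lambda_r$ and its complement in $\Lambda_r$. In particular, $Z_S$ has a non-zero constant term and involves every variable.

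We claim that $Z_S$ is irreducible over $\R$. Suppose that it is a product of two non-constant factors. Degrees add in each variable, so the factors involve disjoint sets of variables $B'$ and $B''$, which partition $B$. Both factors have non-zero constant terms. Hence $X\cap B'$ is a cut whenever $X$ is.

The box is connected, so some vertex $z$ meets edges of both $B'$ and $B''$. As $d\geq2$, we can choose two such edges, one in each set, that are perpendicular. They lie on a common plaquette of the box. Let $X$ be the cut formed by all edges of $B$ at $z$. Then $X\cap B'$ contains exactly one edge of this plaquette. This is impossible, because a cut meets every cycle in an even number of edges. The claim follows.

With $t_a=e^{-2h_a}$ we have $\lambda^h(\sigma_e)=1-2t_e\,\partial_eZ_\lambda(t)/Z_\lambda(t)$. If $\lambda^h(\sigma_e)=S^h(\sigma_e)$ on a set of positive measure, then
$$
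Z_S\,\partial_eZ_\lambda=Z_\lambda\,\partial_eZ_S
$$
as polynomials. The polynomial $\partial_eZ_S$ is non-zero and does not involve $t_e$, so $Z_S$ does not divide it. Therefore $Z_S$ divides $Z_\lambda$. The quotient has degree zero in every variable, and both polynomials equal $1$ at $t=(1,\dots,1)$. Thus $Z_\lambda=Z_S$, which means that $\lambda|_B=S|_B$.
\end{proof}

\subsection{The Prediction Rule}
We will sort the replicas in two ways: by pure state here, and by overlap in Section \ref{section: rost}. The following definition covers both.

Let $I=I(\sigma^1,\sigma^2)$ be a $\T_2$-measurable variable with values in $\{0,1\}$. Suppose that $I_{kl}=I(\sigma^k,\sigma^l)$, with $I_{ll}=1$, almost surely defines an equivalence relation on the replicas. Put
$$
w(\sigma^1)=\int I(\sigma^1,\sigma)\,\Gamma(d\sigma)\ ,\qquad W=\{w(\sigma^1)>0\}\ ,\qquad S(d\sigma)=\frac{I(\sigma^1,\sigma)\,\Gamma(d\sigma)}{w(\sigma^1)}\ \text{ on }W\ ,
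$$
and define $x(\sigma^1)$ by \eqref{eqn: exponent}. By the invariance of $I$, the event $W$ belongs to $\T_1$, and $S\circ g_h=S^h$ and $S\circ T_z=T_zS$ almost surely on $W$.

\begin{df}\label{df: grouping}
We call $I$ a grouping if the following hold almost surely on $W$:
\begin{enumerate}
\item[(a)] $S$ is a Gibbs state;
\item[(b)] $\frac{1}{|\edges_L|}\sum_{a\in\edges_L}|\Cov_S(G,\sigma_a)|\to0$ for every local $G$;
\item[(c)] $I_{12}=u(J,S,\sigma^2)$ for a fixed Borel function $u$ with values in $\{0,1\}$.
\end{enumerate}
\end{df}

The relation $I_{12}=\one\{\alpha(\sigma^1)=\alpha(\sigma^2)\}$ is a grouping. It is invariant because, almost surely, $\alpha(J+h,\sigma^1)=\alpha(J,\sigma^1)^h$ and $\alpha$ commutes with translations. On $W$ we have $S=\alpha(\sigma^1)$. This gives (a), and (c) holds with $u=\one\{\alpha(J,\sigma)=S\}$. Property (b) follows from the clustering of extremal Gibbs measures \cite[Chapter 7]{georgii}.

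\begin{prop}\label{prop: atom}
Let $I$ be a grouping and let $\phi$ be bounded and $\T_2$-measurable. If $\E[\phi\,\sigma_e^2\mid\F_1]=0$ for some edge $e$, then $\E[\phi\,I_{12}]=0$.
\end{prop}
\begin{proof}
Outside $W$ we have $I_{12}=0$ almost surely. Multiplying $\phi$ by $\one_W$, we may assume that $\phi$ vanishes outside $W$. Put $c=\E[\phi I_{12}\mid\T_1]$. We will show that $c=0$.

{\it Step 1: replicas in the class of $\sigma^1$.} For $|s|\leq1$,
$$
|S^{s\delta_a}(G)-S(G)|=\frac{|\tanh s|\,|\Cov_S(G,\sigma_a)|}{1+S(\sigma_a)\tanh s}\leq4\,|\Cov_S(G,\sigma_a)|\ .
$$
By (b), $\one_WS(G)$ is insensitive. Thus $S$ is $\F_1$-measurable on $W$.

Let $\chi$ be bounded and $\F_1$-measurable, and let $X_r$ be the average over $z\in\Lambda_r$ of the translates of $\one_W\,\chi\,(\sigma_e^2-S(\sigma_e))$. Given $(J,\Gamma,\sigma^1)$ and $I_{12}=1$, the replica $\sigma^2$ has law $S$. By translation invariance and (b),
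$$
\E[I_{12}X_r^2]\leq\frac{\|\chi\|_\infty^2}{|\Lambda_r|}\sum_{z\in\Lambda_{2r}}\E\big[\one_W|\Cov_S(\sigma_e,\sigma_{e+z})|\big]\longrightarrow0\ .
$$
Since $\phi I_{12}$ is translation invariant, $\E[\phi I_{12}X_r]$ does not depend on $r$, so it vanishes. With \eqref{eqn: conditioning}, this gives
$$
\E[\phi\,I_{12}\,\sigma_e^2\mid\F_1]=c\,S(\sigma_e)\ .
$$

{\it Step 2: from the mean to the law.} Let $K^\pm$ be the kernels given by Theorem \ref{thm: barycenter} for the functions $\phi^\pm(1-I_{12})$, where $\phi^\pm$ are the positive and negative parts of $\phi$. On $W$, consider the signed kernel
$$
\tilde K=c\,\delta_S+K^+-K^-\ .
$$
It is covariant. By the hypothesis and Step 1, $\int\lambda(\sigma_e)\tilde K(d\lambda)=0$ almost surely. Compose this identity with $g_{s\delta_e}$ for all rational $s$. If $\theta$ is the image of $\tilde K$ under $\lambda\mapsto\lambda(\sigma_e)$, we get almost surely
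$$
\int_{[-1,1]}\frac{m+t}{1+tm}\,\theta(dm)=0\quad\text{for all }t=\tanh s,\ s\in\mathbb{Q}\ .
$$
The left-hand side is analytic in $|t|<1$, and
$$
\frac{m+t}{1+tm}=m+(1-m^2)\sum_{j\geq1}(-m)^{j-1}t^j\ .
$$
So all moments of $(1-m^2)\theta(dm)$ vanish, and $\theta$ is zero on $(-1,1)$. By (a), $|S(\sigma_e)|<1$. Evaluating $\theta$ at this point gives
\begin{equation}\label{eqn: atom}
c+K^+\{\lambda:\lambda(\sigma_e)=S(\sigma_e)\}-K^-\{\lambda:\lambda(\sigma_e)=S(\sigma_e)\}=0\ .
\end{equation}

{\it Step 3: the other replicas do not contribute.} Let $K$ be $K^+$ or $K^-$. For a box with edge set $B\ni e$, define
$$
Y_B=\one_W\,K\{\lambda:\lambda(\sigma_e)=S(\sigma_e),\ \lambda|_B\neq S|_B\}\ .
$$
For $h\in\R^B$, the states $\lambda^h$ and $S^h$ agree on $B$ exactly when $\lambda$ and $S$ do. By covariance, almost surely,
$$
Y_B\circ g_h=\one_W\,K\{\lambda:\lambda^h(\sigma_e)=S^h(\sigma_e),\ \lambda|_B\neq S|_B\}\ .
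$$
Lemma \ref{lem: irreducible} and Fubini's theorem give $\int_{[0,1]^B}\E[Y_B\circ g_h]\,dh=0$. Thus $Y_B\circ g_h=0$ almost surely for some $h$. Since $g_h$ preserves null sets, $Y_B=0$ almost surely. Letting the box grow, we obtain on $W$
$$
K\{\lambda:\lambda(\sigma_e)=S(\sigma_e)\}=K\{S\}\ .
$$

It remains to show that $K\{S\}=0$. By the monotone class theorem, the identity \eqref{eqn: barycenter} extends to bounded functions $G(\omega,\sigma)$ that are jointly measurable for $\F_1$ and the Borel sets of $\Sigma$. Apply it to $\one_Wu(J,S,\sigma)$. By (c), $u(J,S,\cdot)=1$ almost everywhere under $S$, and so
$$
\E\big[\one_WK\{S\}\big]\leq\E\Big[\one_W\int\lambda\big(u(J,S,\cdot)\big)K(d\lambda)\Big]=\E[\phi^\pm(1-I_{12})\,I_{12}]=0\ .
$$
Now \eqref{eqn: atom} reads $c=0$.
\end{proof}

\begin{thm}\label{thm: rule}
For every grouping and all $1\leq k\leq n$,
\begin{equation}\label{eqn: rule}
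\prob(I_{k,n+1}=1\mid\F_n)=\frac1n\Big(\sum_{l=1}^nI_{kl}-x(\sigma^k)\Big)\ .
\end{equation}
\end{thm}
\begin{proof}
By symmetry, take $k=1$. Let $\Phi$ be bounded and $\T_n$-measurable, and put $\bar\Phi=\E[\Phi\mid\T_1]$ and $\Phi_0=\Phi-\bar\Phi$.

For $2\leq l\leq n+1$, condition $\Phi_0$ on the copy of $\F_2$ that is built from the replicas $1$ and $l$. Write the result as $\phi_l(J,\Gamma,\sigma^1,\sigma^l)$. By \eqref{eqn: conditioning}, $\phi_l$ is a $\T_2$-measurable function on $\Omega_2$. Set $\phi=\sum_{l=2}^n\phi_l-n\phi_{n+1}$. For every insensitive function $\psi$ on $\Omega_2$, exchangeability gives
$$
\E[\phi\,\psi]=\E\Big[\Phi_0\Big(\sum_{l=2}^n\psi(\sigma^1,\sigma^l)-n\,\psi(\sigma^1,\sigma^{n+1})\Big)\Big]\ .
$$
Taking $\psi=\chi\sigma_e^2$ and using Lemma \ref{lem: linear}, we get $\E[\phi\,\sigma_e^2\mid\F_1]=0$. By Proposition \ref{prop: atom}, the display also vanishes for $\psi=I$.

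For each $l\geq2$ we have $\E[\bar\Phi I_{1l}]=\E[\bar\Phi\,w(\sigma^1)]=\E[\Phi\,(1-x(\sigma^1))]$. Substituting $\Phi_0=\Phi-\bar\Phi$, we obtain
$$
n\,\E[\Phi\,I_{1,n+1}]=\E\Big[\Phi\Big(\sum_{l=2}^nI_{1l}+1-x(\sigma^1)\Big)\Big]\ .
$$
This is \eqref{eqn: rule} with $\T_n$ in place of $\F_n$. The two conditional probabilities agree by \eqref{eqn: conditioning}.
\end{proof}

Applied to the grouping by pure states, this proves the first part of Theorem \ref{thm: main}, because $\F_n$ contains all the conditioning variables there. Comparing $k=1$ and $k=2$ for $n=2$ also shows that $x(\sigma^1)=x(\sigma^2)$ almost surely on $\{I_{12}=1\}$.

\subsection{Stick Breaking}
The passage from a prediction rule to a stick-breaking law follows Pitman \cite{pitman}. In the mean-field setting, the independence of the weights and the geometry was derived from the extended Ghirlanda-Guerra identities by Panchenko \cite{panchenko_new}.

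Fix a grouping and let $H=\{x(\sigma^1)>0\}$. Up to null sets, $H$ is the event that the replicas are not all equivalent, and it belongs to $\T_0$. Let $1=t_1<t_2<\dots$ be the indices of the replicas that open a new class. Put $x_j=x(\sigma^{t_j})$, $w_j=w(\sigma^{t_j})$ and $s_j=x_1+\dots+x_j$.

\begin{prop}\label{prop: stick}
On $H$, all $t_j$ are finite almost surely. Conditionally on $\T_0$, $J$ and $(\sigma^{t_j},x_j)_{j\geq1}$, the sequence $(w_j)$ has the law \eqref{eqn: stick}. If $x(\sigma^1)=x(\sigma^2)$ almost surely, then $(\sigma^{t_j})_{j\geq1}$ is exchangeable on $H$, given $\T_0$ and $J$.
\end{prop}
\begin{proof}
Suppose that the first $n$ replicas form $k$ classes. By \eqref{eqn: rule}, the next replica opens a new class with conditional probability $s_k/n\geq x_1/n$. The conditional Borel-Cantelli lemma gives the first claim.

Let $Z$ be a random variable that generates $\T_0$ up to null sets, and put $Y_j=(\sigma^{t_j},x_j)$. For a non-negative function $\Psi$ of $(Z,J,Y_1,\dots,Y_k)$, define
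$$
M_k(\Psi)=(k-1)!\ \E\Big[\frac{\Psi}{s_1\cdots s_{k-1}}\ ;\ H,\ t_k=k\Big]\ .
$$
On $\{t_k=k\}$ we have $\prob(t_{k+1}=k+1\mid\F_k)=s_k/k$. Hence the measures $M_k$ are consistent, and they define a measure $M$ of mass $\prob(H)$ for the variables $(Z,J,Y_1,Y_2,\dots)$.

Let $\Pi_n$ be the partition of $\{1,\dots,n\}$ into classes. Let $\pi$ be a partition whose blocks, in order of appearance, have sizes $n_1,\dots,n_k$. Permute the replicas so that the least elements of the blocks become $1,\dots,k$, in the same order. Then apply \eqref{eqn: rule} to the remaining replicas, one at a time. With the notation $(b)_m=b(b+1)\cdots(b+m-1)$, this gives
\begin{equation}\label{eqn: eppf}
\E[\Psi\,;\,H,\ \Pi_n=\pi]=M(\Psi\,U_\pi)\ ,\qquad U_\pi=\frac{s_1\cdots s_{k-1}}{(n-1)!}\prod_{j\leq k}(1-x_j)_{n_j-1}\ .
\end{equation}

Now consider a second construction. Draw $(Z,J,Y_1,Y_2,\dots)$ from $M$, draw the $V_j$ as in \eqref{eqn: stick}, and put $P_j=V_j\prod_{i<j}(1-V_i)$. Build a partition by letting each successive integer join the $j$-th existing block with probability $P_j$, and open a new block otherwise. With $m_j=n_{j+1}+\dots+n_k$ and $s_0=0$, the probability of $\pi$ given the $Y_j$ is
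$$
\prod_{j\leq k}\E\big[V_j^{n_j-1}(1-V_j)^{m_j}\big]=\prod_{j\leq k}\frac{(1-x_j)_{n_j-1}\,(s_j)_{m_j}}{(1+s_{j-1})_{m_{j-1}-1}}=U_\pi\ .
$$
The product telescopes because $(s)_m=s\,(1+s)_{m-1}$.

Both constructions produce infinitely many blocks. By \eqref{eqn: eppf}, they therefore give the same joint law to $(Z,J,Y_1,Y_2,\dots)$ and the infinite partition. The asymptotic frequency of the $j$-th block is $w_j$ in the first and $P_j$ in the second. This proves the second claim.

If all exponents equal $x$, then $x$ is $\T_0$-measurable and $s_j=jx$. In that case $M_k$ is symmetric in $Y_1,\dots,Y_k$, which proves the last claim.
\end{proof}

Since $\alpha_j=\alpha(J,\sigma^{t_j})$, this completes the proof of Theorem \ref{thm: main}.

\begin{proof}[Proof of Corollary \ref{cor: number}]
For $1\leq m<\infty$, let $A_m\in\T_0$ be the event that $\Gamma$ is not pure and has exactly $m$ pure states of positive weight. Then $m\,\prob(A_m)=\E[1/w_1;\ A_m,\ w_1>0]$. The reciprocal of a $\mathrm{Beta}(1-x,x)$ variable has infinite mean for $0<x<1$. By Theorem \ref{thm: main}, the right-hand side is therefore zero or infinite. Hence $\prob(A_m)=0$.
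\end{proof}

\begin{proof}[Proof of Corollary \ref{cor: PD}]
Only the event $\{0<x<1\}$ needs an argument. By Proposition \ref{prop: stick}, the weights $w_j$ sum to one, and their ranked values $\bar w_j$ are $PD(x)$. Given $x$, they are independent of $(J,(\alpha_j))$. By de Finetti's theorem, the $\alpha_j$ are iid given $(x,J,\nu)$, where $\nu$ is their limiting empirical measure. This remains true after they are reordered by decreasing weight. The measure $\nu$ is atomless because the $\alpha_j$ are distinct. By the law of large numbers, $\nu$ is the limit as $\epsilon\to0$ of the uniform measure on the pure states of $\Gamma$ with weight above $\epsilon$. So $\nu=\nu_\Gamma$ is determined by $(J,\Gamma)$.

For the second claim, write $\bar w_j=u_j/\sum_iu_i$, where $(u_j,\bar\alpha_j)$ is a Poisson process with intensity $xu^{-1-x}du\,\nu(d\alpha)$. The pure states of $\Gamma^h$ are the $\bar\alpha_j^h$, with weights proportional to $u_j\bar\alpha_j(F_h)$. The points $(u_j\bar\alpha_j(F_h),\bar\alpha_j)$ form a Poisson process with intensity $xu^{-1-x}du\,\alpha(F_h)^x\nu(d\alpha)$. The law of large numbers gives the formula.
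\end{proof}

\section{Properties of the Edwards-Anderson ROSt}
\label{section: rost}
We first describe the sampling measure. Given $(J,\Gamma)$, the overlap $R$ is a bounded limit of positive semi-definite kernels $R^L$ with unit diagonal, namely the averages over $\edges_L$. By Fatou's lemma, the operator with kernel $R$ on $L^2(A,\Gamma)$ has trace at most $\Gamma(A)$, for every Borel set $A$. The spectral theorem then gives a measurable map $v$ from $\Sigma$ to the unit ball of $\ell^2$ such that $R(\sigma,\sigma')=v(\sigma)\cdot v(\sigma')$ for $\Gamma^{\otimes2}$-almost all pairs. We take for $\mu$ the image of $\Gamma$ under $v$. Then $q_*$ is the supremum of $\|v\|^2$ on the support of $\mu$.

\begin{proof}[Proof of Theorem \ref{thm: rost}]
The $\Gamma$-essential supremum of $R(\sigma^1,\cdot)$ is $\T_1$-measurable. As there is one species, it does not depend on $\sigma^1$, so it equals $q_*$. It is also at most $\|v(\sigma^1)\|\sqrt{q_*}$. Hence $\|v(\sigma^1)\|^2=q_*$ almost surely, and $\mu$ is carried by a sphere.

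Let $I_{12}=\one\{R_{12}=q_*\}$, which almost surely equals $\one\{v(\sigma^1)=v(\sigma^2)\}$. We check that this is a grouping. It is $\T_2$-measurable and defines an equivalence relation. The set $\{\sigma:R(\sigma^1,\sigma)=q_*\}$ is a tail event, so $S$ is a Gibbs state. Under $S^{\otimes2}$ the overlap equals $q_*$ almost everywhere. With $G^i=G(\tau^i)$ and $R^L_{ij}=R^L(\tau^i,\tau^j)$, we have
$$
\frac{1}{|\edges_L|}\sum_{a\in\edges_L}\Cov_S(G,\sigma_a)^2=\frac14\,S^{\otimes4}\Big((G^1-G^2)(G^3-G^4)\big(R^L_{13}-R^L_{14}-R^L_{23}+R^L_{24}\big)\Big)\ .
$$
This tends to zero, which gives (b). Finally, almost surely on $W$,
$$
\frac{1}{|\edges_L|}\sum_{a\in\edges_L}\sigma^2_a\,S(\sigma_a)\to v(\sigma^2)\cdot v(\sigma^1)=R_{12}\ ,\qquad \frac{1}{|\edges_L|}\sum_{a\in\edges_L}S(\sigma_a)^2\to q_*\ .
$$
So (c) holds, with $u$ the indicator that these two limits agree.

The exponent of this grouping is $y$, because $\T_1=\T_0$. The cases $y=0$ and $y=1$ are immediate. On $\{0<y<1\}$, Proposition \ref{prop: stick} shows that the atoms $v(\sigma^{t_j})$ carry all the mass and that their ranked weights are $PD(y)$. It also shows that, given $\T_0$, their Gram matrix is exchangeable and independent of the weights. These properties are preserved when the atoms are ranked by weight. This proves the first claim.

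For the second claim, consider the identity
\begin{equation}\label{eqn: GG}
n\,\E[\Phi\,\psi(R_{1,n+1})\mid\T_0]=\E[\Phi\mid\T_0]\ \E[\psi(R_{12})\mid\T_0]+\sum_{l=2}^n\E[\Phi\,\psi(R_{1l})\mid\T_0]\ ,
\end{equation}
where $\Phi$ is a bounded function of the overlaps of the first $n$ replicas. It is trivial for constant $\psi$. For $\psi=\one_{\{q_*\}}$ it follows from Theorem \ref{thm: rule}. For $\psi(q)=q$, apply Lemma \ref{lem: linear} with $\chi=\sigma_e^1$ to $\one_A(\Phi-\E[\Phi\mid\T_0])$, where $A\in\T_0$. Then average over $e\in\edges_L$ and let $L\to\infty$.

On a set of at most three points with maximum $q_*$, these three functions span all functions. Hence \eqref{eqn: GG} holds for every $\psi$. These are the extended Ghirlanda-Guerra identities under the conditional law. By Panchenko's theorem, a ROSt that satisfies them is ultrametric and is the Ruelle Probability Cascade with the same law of $R_{12}$; see \cite{panchenko_ultra} and \cite[Chapter 2]{panchenko_book}.
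\end{proof}

Stochastic stability alone implies neither part of Theorem \ref{thm: rost}. Take the product example of \cite{ArgCha}, with independent $PD(y_1)$ and $PD(y_2)$ sequences $(p_i)$ and $(p_j')$. It puts weight $p_ip'_j$ on $(e_i+e'_j)/\sqrt2$, where the vectors $e_i$, $e_j'$ are orthonormal. This ROSt is stable, its overlap takes three values, and it is not ultrametric. The weight $w$ of a sampled atom satisfies
$$
\E w=(1-y_1)(1-y_2)\ ,\qquad \frac{\E w^2}{\E w}=\Big(1-\frac{y_1}{2}\Big)\Big(1-\frac{y_2}{2}\Big)=\frac{1+\E w}{2}-\frac{y_1y_2}{4}\ .
$$
For Poisson-Dirichlet weights the last term would be absent. Theorem \ref{thm: rost} therefore excludes this example from the EA metastates with one species.

A second example shows where the method stops. Let $0<y_0<y<1$. Take two Poisson processes $(u_i)$ and $(u'_j)$ with intensity $y_0u^{-1-y_0}du$. For each pair $(i,j)$, take a Poisson process $(u_{ijk})_k$ with intensity $yu^{-1-y}du$. All these processes are independent. Put weight proportional to $u_iu'_ju_{ijk}$ on $(e_i+e'_j+e_{ijk})/\sqrt3$, with orthonormal vectors. A Gaussian field multiplies the points of each process by iid factors, which in law only rescales that process. So this ROSt is stochastically stable. Conditioning on $(u_i)$ and $(u_j')$ shows that its weights are $PD(y)$ and independent of the Gram matrix of the atoms. Its overlap takes four values, and it is not ultrametric. Excluding such a structure in the EA model would require an analogue of Proposition \ref{prop: atom} for clusters of pure states.

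\end{document}
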